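# RANK GUARDS AND THE OPTIMAL ROUND COMPLEXITY OF AUDITING STABLE MATCHINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certifying a stable matching requires no union bound over its candidate blockers. Under Gaussian bilateral feedback, we determine the optimal number of deployed matchings up to universal constants, for every stable market and every error level $\delta\le1/4$. It is $n+T\log(1/\delta)+W$, where $T$ is the characteristic time and $W$ is the cost of waiting for the slowest of many simultaneous tests. An auditor with no knowledge of the market attains this order up to an entropy term and one iterated logarithm, and neither addition can be dropped. Its bound improves the previous guard bound by a factor of order at least $\log n$ on every stable market. A design-and-repair refinement brings the coefficient of $T\log(1/\delta)$ to $1+\epsilon$ at finite confidence. One auditor then has both our finite-confidence guarantee and the exact asymptotic constant, the latter on stable and unstable markets alike.

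**Keywords:** Stable matching; adaptive auditing; instance optimality; matching feedback; gap entropy; sequential testing.

## 1 INTRODUCTION

A matching is stable if no two agents would both leave their partners for each other (Gale & Shapley, 1962). Anonymous (2026) posed the problem of auditing a supplied matching by deploying perfect matchings and observing noisy utilities. Let $T$ be the characteristic time of a stable market, $a_*$ the inverse squared rejection gap of its hardest pair, and $L=\log(1/\delta)$. Their Theorem 4.1 shows that every auditor needs $\Omega(n+TL)$ expected rounds, and that an adaptive guard achieves

$$\mathbb E\tau\le C(n+T)\log(2n)\big[\log(8n^2/\delta)+\log(1+a_*)\big].\tag{1}$$

A different algorithm in that paper attains $\mathbb E\tau/L\to T$ as $\delta\downarrow0$ on a fixed market.

Neither finite bound is tight. Fix $\delta$ and let every rejection gap be one. Then $T\asymp n$ and (1) gives $n\log^2n$, whereas order $n$ rounds suffice. Now shrink one gap in each row and column to $n^{-1/2}$. The characteristic time is still of order $n$, but every auditor needs order $n\log n$ rounds. The $n$ hard tests run side by side, and the audit must wait for the last of them.

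We close the gap in three steps. First, we characterize the cost for an auditor tailored to the market, and find the extra cost of not knowing it (Theorems 3.1 and 3.2). Second, *rank guards* meet all these lower bounds without any knowledge of the market (Theorem 4.1). Third, we combine rank guards with one fitted experiment to obtain the sharp leading coefficient with an explicit remainder (Theorem 4.2).

**Relation to prior work.** The model, the characteristic times, and the lower bound $\Omega(n+TL)$ are due to Anonymous (2026). Pagare et al. (2025) and Athanasopoulos et al. (2026) study the different task of finding a stable matching. Simchowitz et al. (2017) showed that characteristic times can miss costs at moderate confidence.

The closest techniques come from best-arm identification. Chen & Li (2016) introduced gap entropy, and Chen et al. (2017) allocated error in proportion to sampling work. Aronow et al. (2026) and Yao et al. (2026) proved the gap-entropy conjectures. Our entropy lower bound transfers their argument to one row or column of a market. Like them, we use doubling budgets and control joint premature removals. Those results count samples drawn one at a time, up to constant factors. Here all rows and columns must finish together, and we also seek the leading coefficient.

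We further use the intersection–union principle (Berger, 1982), Racsmány's dense schedules (see Bárány & Fiala, 1982), second-moment mixture bounds (Ingster & Suslina, 2003), exploration followed by verification (Karnin, 2016), and e-values as test weights (Ignatiadis et al., 2024). The iterated-logarithm obstruction goes back to Farrell (1964). The new elements are the characterization involving $W$, the asynchronous rank rule with its rehearsal counter, and the repair analysis.

## 2 PRELIMINARY

Constants $c,C,C_1$ and those implicit in $\asymp$ are universal. Throughout, $0<\delta\le1/4$, $L=\log(1/\delta)$, and $\Lambda=\log(4/\delta)$. We write $|\cdot|$ for the Euclidean norm, $[z]_+=\max\{z,0\}$, and $\mathrm{kl}$ for binary relative entropy.

### 2.1 Market and observations

The sides $A$ and $B$ have $n\ge2$ agents each, labelled so that the supplied matching $M$ is the identity. Edge $(i,j)$ carries unknown utilities $u_{ij}$ and $v_{ji}$, and $\theta=(u,v)$. A *pair* is an edge $p=(i,j)$ with $i\ne j$. Its partner edges are $e_A=(i,i)$ and $e_B=(j,j)$, and its gains are

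$$g_p^A=u_{ij}-u_{ii},\qquad g_p^B=v_{ji}-v_{jj}.$$

All gains are assumed nonzero. A pair *blocks* if both gains are positive, and the market is *stable* if no pair blocks. Put $\Delta_p^s=[-g_p^s]_+$, $d_p=\max_s\Delta_p^s$, and $a_p=d_p^{-2}$, with $a_p=\infty$ for a blocker.

A round deploys a perfect matching and reveals both utilities on each of its edges, with independent $\mathcal N(0,1)$ noise. An auditor is *$\delta$-correct* if, on every market, it stops after an almost surely finite number $\tau$ of rounds and is right with probability at least $1-\delta$. A right answer is `stable` on a stable market and a blocking pair otherwise.

### 2.2 Information and loads

A *line* is the set of pairs in one row or one column. For a nonnegative matrix $x$, the *load* $\|x\|$ is its largest row or column sum. Arrays indexed by pairs are matrices with zero diagonal, and their products are entrywise. With $h(y,z)=yz/(y+z)$ and $h(0,0)=0$, define

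$$J_p(x;\eta)=\tfrac12\sum_{s\in\{A,B\}}(\eta_p^s)^2\,h(x_p,x_{e_s}).$$

In $x$, this function is nondecreasing, concave, and homogeneous of degree one, hence superadditive. The characteristic times of Anonymous (2026, Theorem 3.5) can be written

$$T=\min\{\|x\|:J_p(x;\Delta)\ge1\text{ for all }p\},\qquad T^{\rm un}=8/\gamma^2,\quad \gamma=\max_p\min_sg_p^s,$$

for stable and unstable markets respectively. On an unstable market, every family of $\delta$-correct auditors has $\liminf_{\delta\downarrow0}\mathbb E\tau/L\ge T^{\rm un}$. We use three further known facts.

* **(F1)** On a stable market, every $\delta$-correct auditor has $\mathbb E\tau\ge\max\{(n-1)(1-2\delta),\,T\,\mathrm{kl}(1-\delta,\delta)\}\ge c(n+TL)$ (Anonymous, 2026, Theorem 4.1).
* **(F2)** For a nonnegative integer matrix $D$, some $\|D\|$ perfect matchings cover each edge $e$ at least $D_e$ times (König's theorem; ibid., Lemma B.1).
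* **(F3)** Suppose an adaptive experiment stops almost surely after $N_q$ draws from each unit-variance Gaussian stream $q$. For mean vectors $\mu,\mu'$ and every observed event $E$, $\mathrm{kl}(\mathbb P_\mu E,\mathbb P_{\mu'}E)\le\frac12\sum_q(\mu_q-\mu_q')^2\,\mathbb E_\mu N_q$ (Kaufmann et al., 2016, Lemma 1).

### 2.3 Complexity quantities

On a stable market, sort the $a_p$ as $a_*=a_{(1)}\ge a_{(2)}\ge\cdots$ and set

$$H=\|a\|,\qquad W=\max_k a_{(k)}\log(ek).$$

We call $W$ the *straggler time*. Note that

$$a_*\le H\le T\le8H.\tag{2}$$

The middle inequality follows from $J_p(x;\Delta)\le d_p^2x_p$. For the last one, $x_p=4a_p$ and $x_{ii}=4H$ is feasible.

The *scale* of $p$ is $\sigma(p)=\lfloor\log_2a_p\rfloor$. Let $H_\ell$ be the sum of $a_p$ over a line $\ell$, and $H_{\ell\sigma}$ the part of that sum from scale $\sigma$. By Gibbs' inequality, the weighted gap entropy of $\ell$ is

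$$\mathcal E_\ell=\sum_\sigma H_{\ell\sigma}\log\frac{H_\ell}{H_{\ell\sigma}}=\min_\rho\sum_{p\in\ell}a_p\log\frac1{\rho_{\sigma(p)}},\tag{3}$$

where $\rho\ge0$ has total mass at most one. Finally, put $\mathcal E=\max_\ell\mathcal E_\ell$ and

$$R=n+H+W+\mathcal E+a_*\log\log(e^e+a_*).$$

The remainder $R$ does not depend on $\delta$.

## 3 OPTIMAL AUDIT COSTS

### 3.1 Simultaneous tests wait for a straggler

**Theorem 3.1 (Instance complexity).** *For every stable market $\theta$,*

$$\inf\mathbb E_\theta\tau\asymp n+TL+W,$$

*where the infimum is over all $\delta$-correct auditors.*

**Why the information game misses $W$.** The characteristic time compares the market with one alternative at a time. Suppose instead that a blocker is hidden uniformly among the $k$ hardest pairs. No edge is observed more than once per round. For order $a_{(k)}\log k$ rounds, the blocker is therefore indistinguishable from the noisiest innocent pair. Appendix C.1 gives the proof.

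### 3.2 The cost of not knowing the market

Let $\mathcal O(\theta)$ be the set of stable markets whose array $(d_p)$ arises from that of $\theta$ by permuting the entries of a single line.

**Theorem 3.2 (Adaptation costs).** *Let $\theta$ be stable.*

*(a) With the infimum over $\delta$-correct auditors,*

$$\inf\sup_{\theta'\in\mathcal O(\theta)}\mathbb E_{\theta'}\tau\asymp n+TL+W+\mathcal E.$$

*(b) Fix a pair, and let $\theta_\sigma$ be $\theta$ with that pair's gains reset to $(-2^{-\sigma/2},1)$. For every $\delta$-correct auditor and every large $S$, all but $\sqrt S$ of the indices $\sigma\in\{1,\dots,S\}$ satisfy $\mathbb E_{\theta_\sigma}\tau\ge2^\sigma(\log S)/44$.*

For large $\sigma$, the market $\theta_\sigma$ has $a_*=2^\sigma$ and $n+TL+W+\mathcal E=O(a_*L)$. Part (b) thus shows that a bound valid for one auditor on all markets cannot omit $a_*\log\log a_*$. Both parts are proved in Appendix C.2.

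## 4 RANK GUARDS AND DESIGN REPAIR

Call a set of pairs *compatible* if no two share a line. A *slot* consists of two rounds: one deploys $M$, and the other deploys a perfect matching containing a compatible set. Subtracting the observations gives each pair $p$ in the set a *probe* with law $\mathcal N(g_p,2I_2)$. Compatible pairs use disjoint observations, so probes have independent noise. Every call to a routine below uses fresh data.

**Algorithm 1: Guard$(G,\lambda)$**, for an integer budget $G\ge1$ and levels $\lambda_p\ge1$.

1. Start with all pairs active. In each slot, probe a maximal compatible set of active pairs, chosen by a fixed rule. Divide the probes of each pair into consecutive blocks $k=0,1,\dots$ of size $2^k$.
2. When $p$ takes the first probe of block $k$, let its *rank* $m_{pk}$ be the number of pairs in its row or column, including $p$, that have begun block $k$. Set
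$$\alpha_{pk}=e^{-\lambda_p}\,\frac{m_{pk}2^k}{4G}.$$
3. At the end of the block, remove $p$ if one of its two block means is at most $-4\sqrt{2^{-k}\log(1/\alpha_{pk})}$.
4. Succeed once no pair is active. Fail if this has not happened after $G$ slots.

**Algorithm 2: Clear$(\lambda)$**, for levels $\lambda_p\ge0$. Set $\nu=1$. For $r=0,1,\dots$:

1. Run Guard$(2^r,\nu)$, with all levels equal to $\nu$, as a *rehearsal*. If it fails, go to the next $r$.
2. Run Guard$(2^r,\lambda+\nu)$. If it succeeds, halt. Otherwise increase $\nu$ by one.

The *rank-guard auditor* alternates rounds between Clear$(\Lambda)$, whose halting means `stable`, and any $\delta/2$-correct auditor, such as the guard of Anonymous (2026). It returns the first answer.

**Theorem 4.1 (Rank-guard cost).** *The rank-guard auditor is $\delta$-correct. On every stable market and for all $t\ge0$,*

$$\mathbb P\{\tau>C(TL+R+a_*t)\}\le e^{-t}.$$

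*In particular, $\tau\le C(TL+R)$ both in expectation and with probability at least $1-\delta$.*

Since $W\le H\log(en^2)$ and $\mathcal E\le H\log n$, this bound is always at most a constant times the right side of (1) divided by $\log(2n)$.

**Why ranks and rehearsals help.** A false declaration of stability must remove any one fixed blocker, so each pair may spend the whole error allowance. Ranks direct that allowance to the block sizes at which the pair's lines are doing most work. They need no common epochs, so lines do not wait for one another between scales. Rehearsals keep the auditor from spending error on most budgets that are too small. The proof is in Appendix B.

Probes do not share partner observations, and so they lose a constant factor. The next routine recovers it.

**Algorithm 3: Design and repair**, with accuracy $0<\epsilon\le1/8$ and $\lambda_0=\epsilon\Lambda$.

1. *Pilot.* Run Clear$(\lambda_0)$. Let $N_p$ be the size of the block that removed $p$ in its last call to Guard. Take $N_p$ fresh probes of each $p$, with mean $\hat g_p$. Put $\eta_p^s=[-\hat g_p^s]_+$ and $\hat d_p=\max_s\eta_p^s$. *Keep* $p$ if $N_p\hat d_p^2\ge\lambda_0/4$.
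2. *Design.* Minimize $\|x\|$, within a factor $1+\epsilon$, subject to $J_p(x;\eta)\ge\Lambda$ for all kept $p$. This is a convex program. Let $D^0=\lceil x\rceil$ entrywise and $D=D^0+\lceil\epsilon\|D^0\|\rceil I$. Use (F2) to collect $D_e$ observations of each edge $e$, and let $\bar g_p$ be the resulting empirical gains. For kept pairs, set
$$Z_p=\sum_sh(D_p,D_{e_s})\big[-\eta_p^s\bar g_p^s-\tfrac12(\eta_p^s)^2\big].$$
For other pairs, set $Z_p=0$.
3. *Repair.* Run Clear$(\lambda)$ with $\lambda_p=\min\{\Lambda,[\Lambda-Z_p]_+\}$. If it halts, return `stable`.

We run it alongside a witness search, described in Appendix D.3.

**Theorem 4.2 (Leading coefficient at finite confidence).** *For every $\epsilon\in(0,1]$, there is a $\delta$-correct auditor, given only $M,\delta,\epsilon$, such that every stable market satisfies*

$$\mathbb E\tau\le(1+\epsilon)TL+C\epsilon^{-2}(H+W)+CR,$$

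*and every unstable market satisfies*

$$\mathbb E\tau\le(1+\epsilon)T^{\rm un}L+C\epsilon^{-3}n(1+T^{\rm un})\log\frac{nL(1+T^{\rm un})}{\epsilon}.$$

**Why repair is cheap.** A design that certifies all pairs at once would need a safety margin for the unluckiest one. Algorithm 3 instead credits each pair with the evidence $Z_p$ it obtained. The last stage pays only for the shortfalls, summed along a line.

**Corollary 4.3 (One auditor for both regimes).** *Take $\epsilon=\min\{1,(\log(en^2)/L)^{1/4}\}$. Then every stable market satisfies*

$$\mathbb E\tau\le(1+C\epsilon)TL+CR.$$

*On every fixed market, stable or not, $\mathbb E\tau/L$ tends to the characteristic time as $\delta\downarrow0$.*

*Proof.* If $\epsilon=1$, use $H+W\le R$. Otherwise $H+W\le2H\log(en^2)\le2\epsilon^4TL$. On a fixed unstable market, the excess over $T^{\rm un}L$ is $O(L^{3/4}\log L)$. The lower limits are in Section 2.2. □

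## 5 DISCUSSION

**How large is the gain?** Table 1 lists three markets on which (1) has the same order, $n(L+\log n)\log n$. In each, Theorems 3.1 and 4.1 agree up to constants.

*Table 1: Orders of the expected number of rounds.*

| Rejection gaps | Lower bound (F1) | Optimal order, attained by rank guards |
|---|---|---|
| All $d_p=\sqrt n$ | $n+L$ | $n+L$ |
| All $d_p=1$ | $nL$ | $nL$ |
| One $d_p=n^{-1/2}$ per line, others $1$ | $nL$ | $n(L+\log n)$ |

**Scope.** Like (1), our matching finite-confidence bounds concern stable markets. On unstable markets we prove only that the leading coefficient is optimal. We do not claim that the powers of $\epsilon$ are best possible, and we have not optimized constants or run experiments.

## A SCHEDULING AND CONCENTRATION

We may generate the probes of each pair in advance, as independent streams. On either side, the mean of $N$ probes deviates by $y\ge0$ in a given direction with probability at most $\frac12e^{-Ny^2/4}$.

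**Scheduling.** We always probe maximal compatible sets. While a pair is active, every slot therefore probes some pair in its row or column. If $N$ is the array of probe counts, then

$$\text{number of slots}\le2\|N\|.\tag{4}$$

**Lemma A.1 (Random loads).** *On a stable market, let $Y\ge0$ be a random array satisfying one of the following.*

*(i) The $Y_p$ are independent and $\mathbb Ee^{Y_p/a_p}\le e$.*

*(ii) $Y_p=\lambda a_p\mathbf 1\{p\in F\}$, where $\lambda>0$ and $\mathbb P(S\subseteq F)\le e^{-\lambda|S|}$ for every set $S$ of pairs.*

*Then, for every line $\ell$ and $t\ge0$,*

$$\mathbb P\Big\{\sum_{p\in\ell}Y_p\ge H+a_*t\Big\}\le e^{-t},\qquad\mathbb P\{\|Y\|\ge H+2W+a_*t\}\le e^{-t}.$$

*Consequently $\mathbb E\|Y\|\le H+3W$.*

*Proof.* Let $b=b_\ell=\max_{p\in\ell}a_p$. We claim that $\mathbb E\exp(\sum_{p\in\ell}Y_p/b)\le e^{H/b}$. In case (i), Jensen's inequality gives $\mathbb Ee^{Y_p/b}\le e^{a_p/b}$. In case (ii), expand the product and use convexity of the exponential:

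$$\mathbb E\prod_{p\in\ell}\big[1+(e^{\lambda a_p/b}-1)\mathbf 1\{p\in F\}\big]\le\prod_{p\in\ell}\big[1+(e^{\lambda a_p/b}-1)e^{-\lambda}\big]\le\prod_{p\in\ell}(1+a_p/b).$$

Markov's inequality now gives the first bound. It also shows that the sum over $\ell$ reaches $H+2W+a_*t$ with probability at most $e^{-t}e^{-2W/b_\ell}$. Each pair lies on two lines, and

$$\sum_pe^{-2W/a_p}\le\sum_{k\ge1}(ek)^{-2}\le\tfrac14.\tag{5}$$

A union bound over lines gives the second bound. Integrate it and use $a_*\le W$ for the expectation. □

**Overshoots.** On a stable market, fix for each $p$ a *strong side*, whose gain is $-d_p$. Split the stream of $p$ into blocks of size $2^k$. Let $O_p$ be the largest size of a block whose mean on the strong side exceeds $-d_p/2$, or zero if there is none. The $O_p$ are independent. For $y\ge1$,

$$\mathbb P(O_p\ge16a_py)\le\sum_{k:\,2^k\ge16a_py}e^{-2^k/(16a_p)}\le2e^{-y}.\tag{6}$$

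Thus $O/C$ satisfies (i), and

$$\mathbb P\{\|O\|\ge C(H+W+a_*t)\}\le e^{-t}.\tag{7}$$

## B RANK-GUARD GUARANTEES

### B.1 One budget

In Guard$(G,\lambda)$, call a removal of $p$ at block $k$ *premature* if $2^k\le a_p\lambda_p$. Every removal of a blocker is premature.

**Lemma B.1 (Premature removals).** *On any market and for any set $S$ of pairs, all of $S$ is removed prematurely with probability at most $\prod_{p\in S}e^{-\lambda_p}$.*

*Proof.* A pair that has begun blocks $0,\dots,K$ has taken at least $2^K$ probes. The sizes of its begun blocks therefore sum to at most twice its probe count. The row and column of $p$ receive at most $2G$ probes in total. On every path,

$$\sum_km_{pk}2^k\le4G,\qquad\text{so}\qquad\sum_k\alpha_{pk}\le e^{-\lambda_p}.\tag{8}$$

Order the blocks by starting slot, breaking ties by index, and reveal all the data of a block when it starts. The identity of the next block and its value $\alpha_{pk}$ are determined by the blocks already revealed.

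Call a block *bad* if $2^k\le a_p\lambda_p$ and its data meet the removal rule. Put $z=\log(1/\alpha_{pk})\ge\lambda_p$. When $2^k\le a_p\lambda_p$, both gains are at least $-d_p\ge-\sqrt{z/2^k}$. A bad block then needs a downward deviation of at least $2\sqrt{z/2^k}$ on one of the two sides. Its conditional probability is at most $e^{-z}=\alpha_{pk}$.

Start $U_p$ at $e^{-\lambda_p}$. When a block of $p$ is revealed, set $U_p=1$ if it is bad, and subtract $\alpha_{pk}$ otherwise. No block of $p$ follows a bad one. By (8), $U_p$ stays nonnegative, and its conditional mean after a step is at most $\alpha_{pk}+(U_p-\alpha_{pk})$. Each step changes one factor at most, so $\prod_{p\in S}U_p$ is a nonnegative supermartingale. It ends at one on the event in question. □

**Lemma B.2 (Sufficient budget).** *On a stable market, if $G\ge C_1(n+\|a\lambda\|+W+\mathcal E+a_*t)$, then Guard$(G,\lambda)$ succeeds with probability at least $1-e^{-t}$.*

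*Proof.* Note that $G\ge C_1H$, since $\lambda_p\ge1$. Let $k_p$ be the last block that $p$ completes and survives. The pair takes at most $4\cdot2^{k_p}$ probes, or at most one if there is no such block. If $2^{k_p}>O_p$, the mean on the strong side is at most $-d_p/2$, and survival forces

$$2^{k_p}\le64a_p(\lambda_p+w_p),\qquad w_p=\log\frac{4G}{m_{pk_p}2^{k_p}}\ge0.\tag{9}$$

Pairs with $k_p<\sigma(p)$ have $2^{k_p}\le a_p$ directly. We bound $\sum a_pw_p$ over the pairs of a line $\ell$ with $k_p\ge\sigma(p)$.

Suppose $m\ge1$ of them have scale $\sigma$ and $k_p=k\ge\sigma$. In order of arrival at block $k$, their ranks are at least $1,\dots,m$. Put $y=m2^\sigma$. Using $m!\ge(m/e)^m$ and then $y\log(eb/y)\le b$, their contribution is at most

$$2y\log\frac{4eG2^{\sigma-k}}y\le2y\log\frac{4G}{H_{\ell\sigma}}+2^{1+\sigma-k}H_{\ell\sigma}.$$

For fixed $\sigma$, the values $y$ sum over $k$ to at most $H_{\ell\sigma}$. Summing over $k\ge\sigma$ and then over $\sigma$ gives

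$$\sum a_pw_p\le2\mathcal E_\ell+2H_\ell\Big(2+\log\frac{4G}{H_\ell}\Big)\le2\mathcal E+2H\Big(2+\log\frac{4G}H\Big).$$

A failed run uses all $G$ slots. By (4) and (9), failure implies

$$G\le C\big(n+\|O\|+\|a\lambda\|+\mathcal E\big)+CH\log(eG/H).$$

For large $C_1$, the last term is at most $G/2$, and the remaining inequality forces the event in (7). □

### B.2 Unknown budget

**Lemma B.3 (Clearing).** *When Clear$(\lambda)$ halts, let $N_p$ be the size of the block that removed $p$ in the last call to Guard.*

*(a) On any market and for nonempty $S$, the probability of halting with $N_p\le a_p(\lambda_p+1)$ for all $p\in S$ is at most $\prod_{p\in S}e^{-\lambda_p}$. In particular, if $p$ blocks, Clear halts with probability at most $e^{-\lambda_p}$.*

*(b) On a stable market, Clear halts within $C(\|a\lambda\|+R+a_*t)$ rounds with probability at least $1-e^{-t}$. Its expected duration is at most $C(\|a\lambda\|+R)$.*

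*Proof.* (a) Step 2 is executed at most once for each $\nu\ge1$. Apply Lemma B.1 conditionally to each execution and use $\sum_{\nu\ge1}e^{-\nu}<1$.

(b) Let $r_0$ be the least $r\ge0$ with $2^r>H/2$, and fix a line $\ell$ with $H_\ell=H$. Suppose a rehearsal with $r<r_0$ and level $\nu\ge2$ succeeds. Every pair not removed prematurely took more than $a_p$ probes, and $\ell$ received at most $H/2$ probes. The set $F$ of premature removals thus satisfies $\nu\sum_{p\in\ell\cap F}a_p\ge\nu H/2$. By Lemmas B.1 and A.1(ii), this has conditional probability at most

$$\exp\{-(\nu/2-1)H/a_*\}.$$

Let $\nu_0$ be the value of the counter after all iterations with $r<r_0$. The counter passes a value $\nu$ only after a successful rehearsal at that level. Hence $\mathbb P(\nu_0>\nu)\le r_0\exp\{-(\nu/2-1)H/a_*\}$. With probability at least $1-e^{-t}$,

$$H\nu_0\le3H+2a_*\big(\log(1+r_0)+t\big)\le C(R+a_*t).\tag{10}$$

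The last step uses $1+r_0\le(1+\log_2(H/a_*))(1+[\log_2a_*]_+)$.

Let $G=2^r$ be the least power of two above $C'(\|a\lambda\|+R+a_*t)$, where $C'$ is a large constant. If iteration $r$ is reached, its counter satisfies $H\nu\le H\nu_0+H\log_2(2G/H)$. Under (10), both calls in this iteration meet the hypothesis of Lemma B.2. So Clear halts by iteration $r$, within $8G$ rounds, with probability at least $1-3e^{-t}$. Replace $t$ by $t+\log3$, and integrate to get the expectation. □

*Proof of Theorem 4.1.* By Lemma B.3(a), Clear$(\Lambda)$ halts on an unstable market with probability at most $\delta/4$. The companion auditor errs with probability at most $\delta/2$ and ensures termination. Alternation at most doubles the bound in Lemma B.3(b), and $H\Lambda\le2TL$. Taking $t=L$ and using (2) gives the statement with probability $1-\delta$. □

## C PROOFS OF THE OPTIMAL AUDIT COSTS

### C.1 A known market

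*Proof of Theorem 3.1.* For the lower bound, (F1) leaves only $\mathbb E_\theta\tau\ge cW$ to prove. Assume the expectation is finite, and let $m=\lfloor8\mathbb E_\theta\tau\rfloor$. The event $E$ of answering `stable` within $m$ rounds has probability at least $5/8$. It is determined by the auditor's random seed and a table containing the first $m$ observations of every utility.

For each of the $k$ pairs $p$ with largest $a_p$, form a market by adding $2d_p$ to both utilities on edge $p$. Then $p$ blocks, so $E$ has probability at most $1/4$ under the uniform mixture of these $k$ markets. The total variation distance between the mixture and $\theta$ is therefore at least $3/8$.

Under $\theta$, the $k$ likelihood ratios of the table are independent. They have mean one and second moments $e^{8m/a_p}\le e^{8m/a_{(k)}}$. Since $4\,\mathrm{TV}^2\le\chi^2$,

$$\frac9{16}\le\frac{e^{8m/a_{(k)}}-1}k.$$

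Hence $m\ge c\,a_{(k)}\log(ek)$ for every $k$.

For the upper bound, hard-code the values $d_p$ and the strong sides of $\theta$. Probe active pairs in dyadic blocks. Remove $p$ after any block of size at least $16a_p\Lambda$ whose mean on the hard-coded side is at most $-d_p/2$. Answer `stable` when no pair remains.

On any market, the sum in (6) shows that a given blocker is removed with probability at most $2e^{-\Lambda}=\delta/2$. On $\theta$, pair $p$ takes at most $1+4\max\{O_p,16a_p\Lambda\}$ probes. By (4) and (7), the expected duration is at most $C(n+HL+W)$. Alternating with a $\delta/2$-correct auditor gives a $\delta$-correct auditor at no more than twice this cost. □

### C.2 Unknown scales

The lower bounds below follow the window-counting argument of Aronow et al. (2026) and Yao et al. (2026).

**Lemma C.1 (Counting cheap scales).** *Fix a $\delta$-correct auditor, $x\ge1$, and a finite set $\Sigma$ of integers. For each $\sigma\in\Sigma$, let $\mathbb P_\sigma$ describe a stable market, possibly randomly labelled, with one marked stream. The marked stream is the $A$-utility of a pair with gains $(-d,1)$ and scale $\sigma$, and its count $N$ satisfies $\mathbb E_\sigma N\le x/d^2$. Suppose one law $Q$ satisfies $\mathrm{kl}(\mathbb P_\sigma(N\in U),Q(U))\le4x$ for all $\sigma\in\Sigma$ and all sets $U$. Then $|\Sigma|\le e^{22x}$.*

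*Proof.* Raising the marked mean by $2d$ creates a blocker. On the first $\lfloor d^{-2}/64\rfloor$ marked observations, this change has relative entropy at most $1/32$, hence total variation at most $1/8$. So the auditor answers `stable` with $N\le d^{-2}/64$ with $\mathbb P_\sigma$-probability at most $3/8$. Markov's inequality gives $\mathbb P_\sigma(N>8x/d^2)\le1/8$.

The window $U_\sigma=(2^\sigma/64,\,16x2^\sigma]$ therefore contains $N$ with probability at least $3/4-3/8-1/8=1/4$. From $\mathrm{kl}(y,z)\ge y\log(1/z)-\log2$, we get $Q(U_\sigma)\ge e^{-19x}$. No point lies in more than $11+\log_2x\le e^{3x}$ windows. Summing over $\sigma$ proves the claim. □

*Proof of Theorem 3.2(a).* For the lower bound, Theorem 3.1 supplies $n+TL+W$, and so also $H$. Let $\ell$ attain $\mathcal E$. Set the diagonal utilities to zero, all $B$-gains to one, and $g_p^A=-d_p$ off $\ell$. Take streams $q\in\ell$ with means $-d_q$, and attach them to the $A$-utilities of $\ell$ by a hidden uniform bijection. Every resulting market is in $\mathcal O(\theta)$. The stream counts satisfy $\sum_qN_q\le\tau$, and we may assume $\mathbb E\tau<\infty$.

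In each nonempty scale $\sigma$, choose a representative $q$ minimizing $\mathbb EN_q/a_q$. Let $c_\sigma$ be the larger of this minimum and one. Given $x\ge1$, let $\Sigma=\{\sigma:c_\sigma\le x\}$. If $\Sigma$ is nonempty, let $o$ be the representative of its smallest scale.

For the representative $q$ of any $\sigma\in\Sigma$, change the mean of $q$ to $+\min_{p\in\ell}d_p$. If $q\ne o$, also change the mean of $o$ to $-d_q$. Since $d_q\le d_o$, the cost in (F3) is at most $2x+x/2$. After the change, the streams other than $q$ carry the original multiset of means with one copy of $-d_o$ deleted. As the labelling is uniform, the new law of $N_q$ does not depend on $\sigma$. Lemma C.1 gives $|\Sigma|\le e^{22x}$.

The $k$th smallest $c_\sigma$ is thus at least $\max\{1,(\log k)/22\}$, and $\sum_\sigma e^{-45c_\sigma}\le e^{-1}\sum_kk^{-2}<1$. Use $\rho_\sigma=e^{-45c_\sigma}$ in (3) to obtain

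$$\mathcal E\le45\sum_\sigma H_{\ell\sigma}c_\sigma\le45(H+\mathbb E\tau).$$

This proves the lower bound.

For the upper bound, permuting a line preserves $W$ and changes at most one entry of any other line. The new load is at most $2H$. The new entropy is at most $\mathcal E+2H$, as one sees by averaging the old minimizer in (3) with a point mass at the new entry's scale.

Put $G_0=\lceil C(n+TL+W+\mathcal E)\rceil$. Run Guard$(2^\nu G_0,\Lambda+\nu)$ for $\nu=1,2,\dots$, and answer `stable` at the first success. Lemma B.1 bounds the error by $\delta/4$. On $\mathcal O(\theta)$, each run fails with probability at most $e^{-2}$ by Lemma B.2, so the expected duration is $O(G_0)$. Alternate with a $\delta/2$-correct auditor. □

*Proof of Theorem 3.2(b).* Take $S$ large enough that $x=(\log S)/44\ge1$. Let $\Sigma$ consist of the $\sigma\in\{1,\dots,S\}$ with $\mathbb E_{\theta_\sigma}\tau\le x2^\sigma$. Let $Q$ be the law of the pair's count when its gains are $(2^{-S/2},1)$. The cost in (F3) is at most $2x$, so Lemma C.1 gives $|\Sigma|\le\sqrt S$. □

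## D THE LEADING COEFFICIENT

We prove Theorem 4.2 for $\epsilon\le1/8$ with $1+C\epsilon$ in place of $1+\epsilon$. Dividing $\epsilon$ by a constant then gives the stated form. Write $h_p^s=h(D_p,D_{e_s})$.

### D.1 Validity of design and repair

Let $p$ block, and condition on a completed pilot. If $p$ is kept, then $\bar g_p^A$ and $\bar g_p^B$ are independent Gaussians with variances $1/h_p^s$. Hence

$$\mathbb Ee^{Z_p}=\exp\Big(-\sum_sh_p^s\eta_p^sg_p^s\Big)\le1.$$

If $p$ is not kept, $e^{Z_p}=1$. By Lemma B.3(a), Algorithm 3 returns `stable` with probability at most

$$\mathbb Ee^{-\lambda_p}\le e^{-\Lambda}(1+\mathbb Ee^{Z_p})\le\delta/2.\tag{11}$$

### D.2 Cost on a stable market

**Pilot.** By Lemma B.3(b), Clear$(\lambda_0)$ takes at most $C(\epsilon H\Lambda+R)$ expected rounds. By (4), the fresh probes take at most twice as long as its last call to Guard.

Write $\hat g_p-g_p=\sqrt{2/N_p}\,\xi_p$, where the $\xi_p$ are independent standard Gaussian vectors in $\mathbb R^2$. Set

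$$\omega_p=|\hat g_p-g_p|,\qquad F=\{p:N_p\le a_p\lambda_0\},\qquad Y_p=a_p\big(\lambda_0\mathbf 1\{p\in F\}+|\xi_p|^2\big).$$

Apply Lemmas B.3(a) and A.1(ii) to the first part of $Y$, and Lemma A.1(i) to $a_p|\xi_p|^2/4$. This gives

$$\mathbb E\|Y\|\le C(H+W).\tag{12}$$

Call $p$ *regular* if $p\notin F$ and $\omega_p\le d_p/2$. A regular pair has $\hat d_p\ge d_p/2$ and is kept. It also has $a_p^2\omega_p^2\Lambda\le2Y_p/\epsilon$, so

$$a_p\omega_p\sqrt{\Lambda y}\le\epsilon y+\epsilon^{-2}Y_p\qquad\text{for all }y\ge0.\tag{13}$$

For an irregular pair, we claim

$$a_p\le8Y_p/\lambda_0,\qquad\text{and}\qquad\hat d_p^{-2}\le32Y_p/\lambda_0\ \text{ if }p\text{ is kept}.\tag{14}$$

To see this, note that $\omega_p>d_p/2$ implies $N_p<8Y_p$. The first inequality is immediate on $F$. Off $F$, it follows from $a_p\lambda_0<N_p<8Y_p$. For the second, use $\hat d_p^{-2}\le4a_p$ when $\omega_p\le d_p/2$, and $\hat d_p^{-2}\le4N_p/\lambda_0$ otherwise.

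**Design.** Choose $x^*$ with $\|x^*\|=T\Lambda$ and $J_p(x^*;\Delta)\ge\Lambda$ for all $p$. The map $\eta_p\mapsto\sqrt{J_p(x^*;\eta)}$ is a seminorm bounded by $|\eta_p|\sqrt{x_p^*/2}$. Since $|\eta_p-\Delta_p|\le\omega_p$, the shortfall $f_p=[\Lambda-J_p(x^*;\eta)]_+$ satisfies

$$f_p\le\min\big\{\Lambda,\ \omega_p\sqrt{2\Lambda x_p^*}\big\}.$$

Put $y_p=4f_p/\hat d_p^2$ for kept pairs and $y_p=0$ for the rest. By (13) and (14), $y_p\le C(\epsilon x_p^*+\epsilon^{-2}Y_p)$. For kept pairs,

$$J_p(y+\|y\|I;\eta)\ge\hat d_p^2y_p/4=f_p.$$

Superadditivity makes $x^*+y+\|y\|I$ feasible in Step 2. Rounding adds at most $n$ to the load, and enlarging the diagonal adds at most $\epsilon\|D^0\|+1$. With (12),

$$\mathbb E\|D\|\le(1+C\epsilon)T\Lambda+C\epsilon^{-2}(H+W)+Cn.\tag{15}$$

**Repair.** For irregular pairs, (14) gives $a_p\lambda_p\le a_p\Lambda\le8Y_p/\epsilon$.

For a regular pair, put $J=J_p(D;\eta)\ge\Lambda$ and $V_p^2=\sum_sh_p^s(\hat g_p^s-\bar g_p^s)^2$. Because $\eta_p^s\hat g_p^s=-(\eta_p^s)^2$, Cauchy–Schwarz gives

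$$Z_p=J+\sum_sh_p^s\eta_p^s(\hat g_p^s-\bar g_p^s)\ge J-\sqrt{2J}\,V_p.$$

It follows that $\lambda_p\le\sqrt{2\Lambda}\,V_p$. This is trivial if $V_p\ge\sqrt{\Lambda/2}$, and otherwise $J-\sqrt{2J}\,V_p$ is increasing on $J\ge\Lambda$.

Now decompose

$$\bar g_p^s-g_p^s=\zeta_p^s/\sqrt{D_p}-\chi_p^s/\sqrt{D_{e_s}}.$$

Here $\zeta_p$ and $\chi_p$ are standard Gaussian vectors in $\mathbb R^2$, with independent dummy values on unobserved edges. The $\zeta_p$ are independent across pairs, while the $\chi_p$ share partner noise. Since $h_p^s\le D_p$ and $D_{e_s}\ge\epsilon\|D^0\|$,

$$V_p\le\omega_p\sqrt{D_p}+|\zeta_p|+|\chi_p|\sqrt{D_p/(\epsilon\|D^0\|)}.$$

Multiply by $a_p\sqrt\Lambda$ and sum over the regular pairs of a line. We bound the three terms separately.

* By (13), the first contributes at most $\epsilon\|D\|+\epsilon^{-2}\|Y\|$.
* The second contributes at most $\epsilon H\Lambda+\epsilon^{-1}\big\|(a_p|\zeta_p|^2)_p\big\|$. By Lemma A.1, this load has expectation at most $C(H+W)$.
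* Put $X=\max_pa_p|\chi_p|^2$. On a line, $\sum_p\sqrt{a_pD_p}\le\sqrt{H\|D^0\|}$. The third term therefore contributes at most $\sqrt{H\Lambda X/\epsilon}\le\epsilon H\Lambda+\epsilon^{-2}X$. A union bound and (5) give $\mathbb P(X>4W+2a_*t)\le e^{-t}$, so $\mathbb EX\le6W$.

These bounds hold for all lines simultaneously. Together with (12) and (15), they yield

$$\mathbb E\|a\lambda\|\le C\big(\epsilon T\Lambda+\epsilon^{-2}(H+W)+n\big).$$

Apply Lemma B.3(b) conditionally on Steps 1 and 2, and add the three stages. Since $T\Lambda\le TL+CH$, the expected duration of Algorithm 3 is at most

$$(1+C\epsilon)TL+C\epsilon^{-2}(H+W)+CR.\tag{16}$$

### D.3 Witness search

Give the search one round after every $\lceil1/\epsilon\rceil$ rounds of Algorithm 3. The two use separate data, and the audit ends at the first answer. For stages $r=1,2,\dots$, put

$$\Lambda_r=\Lambda+r+\epsilon^{-3},\qquad b_r=2\sqrt{2^{-r}\log(2n^24^r\Lambda_r)}.$$

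Stage $r$ takes $2^r$ fresh probes of every pair. Let $\hat p$ maximize the smaller empirical gain, and let $\hat\gamma$ be that maximum. If $\hat\gamma\ge b_r/\epsilon$, suspend Algorithm 3 and *check* $\hat p$ with

$$N=\big\lceil4\Lambda_r/((1-2\epsilon)\hat\gamma)^2\big\rceil$$

fresh probes. Report $\hat p$ if both means exceed $(1-2\epsilon)\hat\gamma$. Otherwise resume.

*Proof of Theorem 4.2.* A nonblocker passes the check of stage $r$ with probability at most $e^{-\Lambda_r}$. These probabilities sum to less than $\delta/4$. With (11), the total error is below $\delta$.

Call stage $r$ *accurate* if all its gain estimates are within $b_r$ of the truth. It is inaccurate with probability at most $4^{-r}/\Lambda_r\le\epsilon$. Every check has $\hat\gamma^2\ge b_r^2\ge r2^{-r}$, so it lasts at most $C2^r\Lambda_r$ rounds. The checks of inaccurate stages therefore cost at most $C$ expected rounds in total.

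On a stable market, an accurate stage has $\hat\gamma<b_r$ and triggers no check. Apart from checks, the search lengthens Algorithm 3 by a factor of at most $1+\epsilon$. The stable bound now follows from (16).

On an unstable market, consider a check in an accurate stage. Then $|\hat\gamma-\gamma|\le\epsilon\hat\gamma$, and both true gains of $\hat p$ are at least $(1-\epsilon)\hat\gamma$. The check fails with probability at most $e^{-\epsilon^2\Lambda_r}\le\epsilon$, so the expected number of such checks is at most $1/(1-\epsilon)$. Using $r/\hat\gamma^2\le2^r$, each one lasts

$$2N\le(1+C\epsilon)T^{\rm un}(\Lambda+\epsilon^{-3})+C2^r$$

rounds.

Let $r_1$ be the first stage from which $b_r\le\epsilon\gamma/2$ always holds. Solving this inequality gives

$$2^{r_1}\le C\epsilon^{-2}(1+T^{\rm un})\log\big(nL(1+T^{\rm un})/\epsilon\big).$$

Every accurate stage $r\ge r_1$ triggers a check. Each stage from $r_1$ on thus ends the audit with conditional probability at least $(1-\epsilon)^2\ge3/4$. The last stage $\bar r$ consequently satisfies $\mathbb E2^{\bar r}\le C2^{r_1}$.

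Outside checks, the search and Algorithm 3 together use at most $C\epsilon^{-1}n2^{\bar r}$ rounds. Hence

$$\mathbb E\tau\le(1+C\epsilon)T^{\rm un}(\Lambda+\epsilon^{-3})+C\epsilon^{-1}n2^{r_1},$$

which gives the unstable bound. The expected duration is finite on every market, so the auditor stops almost surely. □
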